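# Linear Assistive Dueling Bandits: The Exact Price of Not Seeing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assistive dueling bandit, an assistant offers two arms per round, a no-regret human picks one, and only the human sees the reward. For unrelated arms, Bedaywi et al. [2026] showed that this division of labor is essentially free. We determine its price when the arms form an arbitrary catalog in $\mathbb R^d$ with linear rewards, for every dimension and every polynomial learning rate.

If the human has regret $\sqrt t$ on each pair, the minimax regret is $\tilde\Theta(T^{2d/(3d+2)})$. Assistance therefore stops being free at $d=3$, and from there on no assistant can adapt optimally to an unknown learning rate. The price vanishes if the human must herself learn from noisy rewards. With any such $\sqrt t$-regret learner, an assistant that sees only her choices achieves regret $\tilde{\mathcal O}(d\sqrt T)$ on every catalog, which is the optimal rate for an algorithm that sees the rewards. We also find the exact exponent for all slower learners.

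## 1 Introduction

A recommender knows how the items in its catalog relate to one another, while only the user finds out how good they are. The purpose of assistance is to combine these two kinds of knowledge, so that the user finds a good item without trying them all.

Bedaywi et al. [2026] model the user as an arbitrary agent with regret at most $g(t)$ on each pair of arms. Their assistant achieves regret $\tilde{\mathcal O}(Kg(T/K))$ on $K$ arms without knowing $g$. However, it shows the user every arm, so the guarantee is empty for large catalogs. This leads to our question:

*Can an assistant that knows the features, paired with a human who sees the rewards, learn as fast as one agent that has both?*

**The Price of Assistance.** Let $g(t)\approx t^\alpha$ and $r=1/(1-\alpha)$. We prove that the minimax regret in dimension $d\ge2$ is

$$\tilde\Theta\big(T^{1-1/p}\big),\qquad p=r+\chi\,\frac{d-2}{d-2+2r}.$$

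Here $\chi=1$ if nothing is assumed beyond the regret bound. If the human must discover the means from Bernoulli rewards, then $\chi=\min\{1,r-2\}$. For $\alpha=1/2$ the exponents of $T$ are as follows.

| Human | $d=2$ | $d=3$ | $d=4$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Any $\sqrt t$-regret human | $1/2$ | $6/11$ | $4/7$ | $5/8$ | $2/3$ |
| $\sqrt t$-regret learner | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

In the second row we also obtain the optimal dependence on $d$.

**Algorithm Design for Large Catalogs.** Comparing an arm with the current favorite is cheap, because the human can fall back on the favorite. To generalize, the assistant must also compare losing arms with each other. Choices do not reveal how badly those arms lose, so the assistant cannot tell what such comparisons cost. Balancing the two kinds of comparison produces the exponents above.

A human who learns from noisy rewards cannot hide the stakes completely. She must keep exploring an arm that is nearly tied with its opponent, and she cannot afford to keep exploring one that is far worse. We turn this into a test that needs no knowledge of her algorithm.

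## 2 Related Work

The model is due to Bedaywi et al. [2026], following the assistive bandit of Chan et al. [2019]. We reuse their repeated comparisons and their filtering against an incumbent. Our lower bounds build on their human who stays uninformative while her regret budget lasts. They prove a $T^{2/3}$ lower bound when both displayed arms are charged. Ours charge only the chosen arm.

The closest work with linear rewards is Yao et al. [2022], who obtain regret $\tilde{\mathcal O}(d^2T^{1/2+\gamma})$ with both arms charged. Their user keeps a linear estimate whose accuracy is governed by $\gamma$ and follows an index rule, and their catalog must be sufficiently dense. We assume neither a decision rule nor any geometry.

Guo et al. [2022] showed that exploration reveals reward gaps when the demonstrator runs a known elimination or UCB algorithm. Laidlaw and Russell [2021] showed that uncertainty can make preferences easier to infer. Abdel Sadek et al. [2026] showed that a regret bound alone does not identify rewards. Our test applies the change of measure of Lai and Robbins [1985] to an unknown learner.

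Sorting a sample and arguing by leave-one-out is the inference-dimension method of Kane et al. [2017]. Cohen-Addad et al. [2025] used it for linear optimization with exact comparisons. Lemma 2 is a robust version for arbitrary tournaments. Its proof uses the two-step paths of quicksort [Acharya et al., 2018], barycentric spanners [Awerbuch and Kleinberg, 2008], and the elliptical potential argument [Dani et al., 2008]. Lemma 3 adapts the packing argument of Dudley [1974] and Bronshtein and Ivanov [1975] to cones.

## 3 Preliminaries

### 3.1 Notation

Throughout, $d\ge2$, $\alpha\in(0,1)$, $\Gamma\ge1$, and

$$g(t)=\Gamma t^\alpha,\qquad r=\frac1{1-\alpha},\qquad k=\frac{d-2}2 .$$

The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide a polynomial in $\Gamma$ and $\log(dT)$. Hidden factors may depend on $d$ and $\alpha$, except in Lemma 2, Theorem 4.2 and their proofs.

### 3.2 The Linear Assistive Dueling Bandit Setting

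The arms form a finite catalog $A\subset\mathbb R^d$. Rewards lie in $[0,1]$, are independent across rounds, and have an unknown affine mean $\mu(a)=c+\theta\cdot a$.

In each round the assistant shows two arms. The human pulls one of them, $i_t$, and sees its reward. The assistant knows $A$, $T$ and $g$, and observes only $i_t$. The **human regret** is

$$R(T)=\sum_{t\le T}\big(\max_A\mu-\mu(i_t)\big).$$

For $f:A\to[0,1]$, let $\mathrm{gap}_f(a)=\max_A f-f(a)$. An arm is *$S$-optimal for $f$* if its gap is at most $S$. Let $N_t(a,a')$ count the showings of a pair up to time $t$, and let $N_t(a\succ a')$ count those in which $a$ was chosen.

### 3.3 The Human Model

**Definition 1 (Rational Human).** A human is *$g$-rational* on an instance if, against every assistant, with probability at least $1-T^{-7}$,

$$\big(\mu(a)-\mu(a')\big)\,N_t(a'\succ a)\le g\big(N_t(a,a')\big)\quad\text{for all }a,a'\text{ and all }t\le T.\tag{1}$$

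This is the good event in the analysis of Bedaywi et al., and it follows from their per-pair definition by a union bound. Our algorithm draws its arms from a fixed set of size $T^{\mathcal O(d)}$. For fixed $d$, that union bound thus changes $\log(1/\delta)$ by only $\mathcal O(\log T)$.

A rational human may know $\mu$ in advance. The next definition excludes this.

**Definition 2 (Learner).** For $\alpha\ge1/2$, a *$g$-learner* is a single policy that is $g$-rational on every Bernoulli instance, with any mean vector in $[0,1]^A$. It acts on past menus, choices and rewards, and on private randomness.

A learner may share information between pairs in any way. Running UCB separately on each pair gives a learner with $\alpha=1/2$ and $\Gamma=\mathcal O(\sqrt{\log T})$, whatever the size of $A$.

We study two models.

- In the **rational model**, the human is $g$-rational on the true instance. We set $\chi=1$.
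- In the **learner model**, she is a $g$-learner, and the true rewards are Bernoulli with affine means in $[1/4,3/4]$. We set $\chi=\min\{1,r-2\}$.

In both models $p=r+\chi k/(k+r)$. The *minimax regret* is the supremum over catalogs of the best worst-case value of $\mathbb E R(T)$.

## 4 Optimal Assistant Algorithms for Linear Rewards

Our assistant eliminates hypotheses about $\mu$. Section 4.1 describes how it reads the human's choices. Section 4.2 shows that either some comparison eliminates many hypotheses, or a few arms serve many of them. Section 4.3 combines these facts.

Let $\zeta=1/(12T)$. Let $\mathcal H$ be a sup-norm $\zeta$-net of the affine functions $A\to[0,1]$, of size at most $(1+1/\zeta)^{d+1}$. For $f\in\mathcal H$, let $\theta_f$ be its linear part and $a_f$ a fixed maximizer.

Fix $f^*\in\mathcal H$ within $\zeta$ of $\mu$. Replacing $\mu$ by $f^*$ changes any cumulative regret by less than 1. Hence (1) implies the same inequality for $f^*$ with $2g$ in place of $g$.

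### 4.1 Two Ways to Read Imprecise Feedback

Let $n(\tau)=\lceil(4\Gamma/\tau)^r\rceil$, so that $g(n)\le\tau n/4$ for all $n\ge n(\tau)$.

**Compare$(a,a',\tau)$** shows the pair $n(\tau)$ times. The winner is the arm chosen more often over all showings of that pair so far.

**Observation 1** [Bedaywi et al., 2026]. *Under (1), $f^*(\text{loser})-f^*(\text{winner})\le\tau$.*

*Proof.* After $n\ge n(\tau)$ showings, the winner has been chosen at least $n/2$ times, and $2g(n)\le\tau n/2$. □

A comparison never shows that two arms are close, or that they are far apart. With a learner, the following test does.

**Probe$(a,a',\epsilon)$** takes $\epsilon\in\{2^{-4},2^{-5},\dots\}$ and sets $h=\epsilon^{-2}/64$. It shows the pair repeatedly, and it stops and *passes* once $a$ has been chosen $h$ times. It *fails* if this has not happened after $n(\epsilon)$ rounds. A probe is *legal* if the pair was never shown before and $a$ was pulled at most $h$ times before.

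**Lemma 1 (Exploration Reveals the Stakes).** *Let $L=64(4\Gamma)^r$. In the learner model, with probability $1-\mathcal O(1/T)$, every legal probe satisfies*

$$\text{pass}\ \Rightarrow\ f^*(a')-f^*(a)\le L\epsilon^{3-r},\qquad\quad \text{fail}\ \Rightarrow\ f^*(a')-f^*(a)>\epsilon/2 .$$

*Proof.* Under (1), a pass gives $h\,(f^*(a')-f^*(a))\le2g(n(\epsilon))\le\epsilon(4\Gamma/\epsilon)^r$. This is the first claim.

Fix $\epsilon$. Call a failure of a legal probe at scale $\epsilon$ *false* if $\mu(a')-\mu(a)\le\epsilon$. Since $r\ge2$, in a failed probe $a'$ is chosen more than $n(\epsilon)-h\ge n(\epsilon)/2$ times. A false failure would therefore violate (1) if $\mu(a)$ were larger by $2\epsilon$.

Let $H$ range over the histories, rewards included, that end at the first false failure. Let $\Lambda(H)$ be the likelihood ratio of the probed arm's rewards under mean $\mu(a)+2\epsilon$ versus $\mu(a)$.

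Form a random instance by raising each arm's mean by $2\epsilon$ independently with probability $1/T$. At most $2T$ arms appear in $H$. The probability that, among them, exactly the probed arm is raised is at least $T^{-1}(1-1/T)^{2T}\ge1/(16T)$. The learner is rational on every instance in this mixture, and the histories are mutually exclusive. So

$$\sum_H\Pr\nolimits_\mu(H)\,\Lambda(H)\le16T\cdot T^{-7}.$$

Next consider the first $i\le2h$ rewards of the $j$th distinct arm pulled. Under $\mu$, their inverse likelihood ratio has mean at most $(1+37\epsilon^2)^{2h}<4$, because the chi-squared divergence per sample is at most $4\epsilon^2/(7/64)$. The probed arm has at most $2h$ rewards in $H$. Summing over $i,j\le T$, and adding 1 for an arm never pulled, gives

$$\sum_H\Pr\nolimits_\mu(H)/\Lambda(H)\le5T^2 .$$

By Cauchy–Schwarz, a false failure has probability at most $9T^{-2}$.

A probe can fail within the horizon only if $\epsilon\ge4/\sqrt T$. So at most $\log_2T$ scales matter, and each has $\epsilon-2\zeta\ge\epsilon/2$. A union bound gives the second claim. □

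### 4.2 Geometric Abstraction: Contested Edges and Flat Sets

**Definition 3 (Flat Set).** A set $G\subseteq\mathcal H$ is *$S$-flat* if $\mathrm{gap}_f(a_{f'})\le S$ for all $f,f'\in G$.

In the next lemma an edge $a\to a'$ is a claim that $a$ is better than $a'$. The claims need not be transitive.

**Lemma 2 (Contested Edge or Flat Set).** *There is $P=\mathcal O(d\log^3(dT))$, with $P\ge20$, such that the following holds. Take any nonempty $G\subseteq\mathcal H$, any tournament on $\{a_f:f\in G\}$, and any $S\ge3\zeta$. Then (a) or (b) is true.*

*(a) For some edge $a\to a'$ and some $\tau\in[S/\sqrt P,S]$, at least a fraction $S^2/(P\tau^2)$ of $G$ has $f(a')-f(a)>\tau$.*

*(b) Some vertex is $S$-optimal for at least half of $G$, and $G$ has a $PS$-flat subset of size at least $|G|/P$.*

**Lemma 3 (Covering a Flat Set).** *Let $G$ be $S$-flat with $S\ge2\lambda$, and suppose one arm $b$ is $\lambda$-optimal for all of $G$. Then there are at most $\mathcal N(S/\lambda)$ arms in $\{a_f:f\in G\}$ such that each $f\in G$ has a $\lambda/4$-optimal arm among them. Here $\mathcal N(x)=C_d\,x^k\log_2^2x$ and $C_d\ge1$ depends only on $d$.*

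Both lemmas are proved in Appendix B.

### 4.3 Iterative Refinement via Hypothesis Elimination

Each phase starts with a $\Delta$-optimal incumbent $b$ and ends with a $\Delta/2$-optimal one. A list $C$ of candidates contains every arm shown so far. A hypothesis is set aside once $C$ contains a good arm for it. As a result, the arms we probe are new to the human, as Lemma 1 requires.

Let $J=\lfloor\log_2T\rfloor+2$. A phase with accuracy $\Delta$ uses $M=\Delta^{-\chi/(k+r)}$. The algorithm has two modes.

- **General mode** uses $\Delta_0=T^{-1/p}$ and $q=1/(JP\,\mathcal N(PM/4))$.
- **Sharp mode** is for learners with $\alpha=1/2$, where $\chi=0$ and $M=1$. It uses $\Delta_0=d/\sqrt T$ and $q=1/(2J)$.

---

**Algorithm 1: An Assistant for Linear Rewards**

Choose any arm $b$. Set $C\leftarrow\{b\}$ and $\Delta\leftarrow1$. While $\Delta>\Delta_0$, run the two steps below.

**Step 1: Collect Candidates.** Let $F$ be the set of $f\in\mathcal H$ for which $b$ is $\Delta$-optimal. Repeat the following iteration.

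1. Remove from $F$ every $f$ that has a $\Delta/4$-optimal arm in $C$. If $F$ is empty, go to Step 2.
2. If some $a_f$ with $f\in F$ is $\Delta/4$-optimal for at least $q|F|$ members of $F$, add it to $C$ and end the iteration.
3. Define the *level* of an arm as the least $\lambda\in\{\Delta,2\Delta,\dots,2\}$ such that the arm is $\lambda/2$-optimal for at least $q|F|$ members of $F$. Choose $\lambda$ so that $G=\{f\in F:a_f\text{ has level }\lambda\}$ has size at least $|F|/J$. Set $S=M\lambda/4$.
4. Let $\tau_0=S/P$ in general mode and $\tau_0=0$ in sharp mode. Orient each pair in $\{a_f:f\in G\}$ as $a\to a'$ so that $f(a)-f(a')>\tau_0$ is at least as common in $G$ as $f(a')-f(a)>\tau_0$. Take $a,a',\tau$ from Lemma 2(a), and add $a,a'$ to $C$.
5. If $\chi<1$ and $\lambda\le1/16$, run Probe$(a,b,\lambda)$. If it fails, delete every $f$ for which $a$ is $\lambda/2$-optimal and end the iteration.
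6. Query the contested edge.
   - *General mode:* run Compare$(a,a',\tau_0)$. Delete every $f$ with $f(\text{loser})-f(\text{winner})>\tau_0$.
   - *Sharp mode:* run Probe$(a,a',\epsilon)$, where $\epsilon$ is the largest power of two with $L\epsilon\le\tau$. On a pass, delete every $f$ with $f(a')-f(a)>\tau$. On a failure, delete every $f$ with $f(a)\ge f(a')$.

**Step 2: Select.** Use precision $\Delta/(8+8\lceil\log_2|C|\rceil)$. Compare every other arm of $C$ with $b$. Run a knockout tournament on $b$ and the arms that beat it. Replace $b$ by the winner and halve $\Delta$.

After the last phase, show $b$ with a fixed other arm until round $T$.

---

Appendix C shows that alternative (a) always holds in line 4. We can now state the main results.

**Theorem 4.1 (The Price of Assistance).** *Fix $d\ge2$ and $\alpha$. In the rational model, and in the learner model with $\Gamma\ge60\sqrt{\ln T}$, the minimax regret is*

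$$\tilde\Theta\big(T^{1-1/p}\big),\qquad p=r+\chi\,\frac{d-2}{d-2+2r}.$$

*Algorithm 1 in general mode attains it. For $\alpha=1/2$, the rate in the rational model is $T^{2d/(3d+2)}$.*

The team thus matches the human's two-armed rate $T^\alpha$ in exactly two cases: when $d=2$, and when she is a learner with $\alpha=1/2$. In the second case we can say more.

**Theorem 4.2 (Assisting a Near-Optimal Learner Is Free).** *In the learner model with $\alpha=1/2$, Algorithm 1 in sharp mode satisfies*

$$\mathbb ER(T)\le d\sqrt T\cdot\mathrm{poly}\big(\Gamma,\log(dT)\big)$$

*for every dimension, catalog and learner. The polynomial is universal.*

For polylogarithmic $\Gamma$, this matches up to logarithms the $\Omega(d\sqrt T)$ lower bound for linear bandits with observed rewards [Dani et al., 2008].

### 4.4 No Optimal $g$-Agnostic Assistant Exists

For unrelated arms, one assistant is nearly optimal for all $g$ at once. This also fails from dimension three. Write $\xi(\alpha)=1-1/p$ for the exponent in the rational model.

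**Proposition 1.** *Let $d\ge3$ and $0<\alpha_1<\alpha_2<1$. There is $c>0$ such that, for all large $T$, some catalog has the following property. For every assistant there are $j\in\{1,2\}$ and an instance with a $t^{\alpha_j}$-rational human on which $\mathbb ER(T)\ge T^{\xi(\alpha_j)+c}$.*

## 5 Discussion

A regret bound tells the assistant which of two arms is better, but not how much is at stake. With unrelated arms this information is not needed. With linear rewards its absence has a polynomial price, which a near-optimal learner's exploration removes entirely.

Our results have limits. Algorithm 1 enumerates a net, so it is not efficient in high dimension. We have not optimized the dependence on $\Gamma$. The learner results use Bernoulli noise, and they require the human to remain rational when the means are not affine. A human who relies on the features may be able to skip the exploration that Lemma 1 detects, and we leave that case open.

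## References

K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Maximum selection and sorting with adversarial comparators. *JMLR*, 2018.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

M. Bedaywi, C. Laidlaw, A. Tripp, and N. Haghtalab. Assistive dueling bandits: No-regret algorithms for assisting no-regret users. *NeurIPS*, 2026.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

L. Chan, D. Hadfield-Menell, S. Srinivasa, and A. Dragan. The assistive multi-armed bandit. *HRI*, 2019.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

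R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

C. Laidlaw and S. Russell. Uncertain decisions facilitate better preference learning. *NeurIPS*, 2021.

F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. Learning from a learning user for optimal recommendations. *ICML*, 2022.

## A Lower Bounds

### A.1 A Cone-Shaped Catalog

Let $T$ be large. Set $\Delta=cT^{-1/p}$ for a small constant $c>0$, and $M=\Delta^{-\chi/(k+r)}$. Since $k+r>1\ge\chi$, we have $1\le M\le\Delta^{-\chi}$ and $M\Delta\to0$.

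By a standard packing bound, there are $K\ge\max\{2,c_dM^k\}$ unit vectors $u_1,\dots,u_K\in\mathbb R^{d-1}$ at pairwise distance at least $2/\sqrt M$. They satisfy $u_i\cdot u_j\le1-2/M$ for $i\ne j$. The catalog consists of an apex $b=(1,0)$ and a ring of arms $a_j=(0,u_j)$.

With $\sigma=\min\{1/4,\Delta^{1-\chi}\}$, define

$$\mu_0(b)=\tfrac12+\sigma,\qquad\mu_0(a_j)=\tfrac12,$$

$$\mu_i(b)=\tfrac12+(M-1)\Delta,\qquad\mu_i(a_j)=\tfrac12+M\Delta\,u_i\cdot u_j\qquad(1\le i\le K).$$

These functions are affine with values in $[1/4,3/4]$, and we use Bernoulli rewards. They have three properties.

- Under $\mu_i$ with $i\ge1$, the arm $a_i$ beats $b$ by exactly $\Delta$, and every arm other than $a_i$ has gap at least $\Delta$.
- For all $i\ge0$ and $j\ne i$, we have $\mu_i(b)-\mu_i(a_j)\in[\Delta,2\Delta^{1-\chi}]$.
- Two ring arms always differ by at most $2M\Delta$.

Put $E=\lfloor(2M\Delta)^{-r}\rfloor$ and $n_1=\lfloor\Delta^{-r}\rfloor$. Since $M^k\Delta^{-r}=\Delta^{-p}$, a small enough $c$ gives $Kn_1\ge8T$.

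A *script* fixes, for each pair and each $n$, the choice made at the $n$th showing. Call the human *opaque* if there is one script such that, on each instance, with probability at least $1-T^{-7}$ she follows it

- in the first $E$ showings of each ring pair,
- always on $\{b,a_j\}$ if the instance is not $\mu_j$, and
- in the first $n_1$ showings of $\{b,a_j\}$ if the instance is $\mu_j$.

**Lemma 4.** *With an opaque human, every assistant has expected regret at least $\sigma E/3$ on $\mu_0$, or at least $\Delta T/20$ on some $\mu_i$.*

*Proof.* Run the assistant against the script for $T$ rounds. Couple this run with the real ones by sharing the assistant's randomness.

Suppose that, with probability at least $1/2$, the scripted run shows ring pairs in at least $E$ rounds. Outside an event of probability $T^{-7}$, the real run on $\mu_0$ agrees with it through the $E$th such round. Each of these rounds costs $\sigma$.

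Otherwise, with probability at least $1/2$ there are fewer than $E$ such rounds. In any run, at most $2T/n_1\le K/4$ ring arms are shown more than $n_1$ times, and at most $1\le K/2$ is chosen more than $T/2$ times. So for some $i$, with probability at least $1/8$, the run has fewer than $E$ ring rounds and $a_i$ is in neither group. Outside an event of probability $T^{-7}$, the real run on $\mu_i$ is then identical, and its regret is at least $\Delta T/2$. □

We have $\sigma E=\Omega(\Delta^{1-\chi-r}M^{-r})=\Omega(\Delta^{1-p})$. Both alternatives are therefore $\Omega(T^{1-1/p})$, and it remains to build opaque humans. The *default* of a pair is $b$ if it is present, and otherwise the arm of lower index.

### A.2 An Opaque Rational Human

At the $n$th showing of a pair, this human picks the default unless it is worse by more than $n^{-1/r}$. If her last mistake so far was at showing $n$, her regret on the pair is at most $n\cdot n^{-1/r}=n^\alpha$. So she is $t^\alpha$-rational with certainty.

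By the choice of $E$ and $n_1$, she is opaque for the script that always picks the default. This proves the lower bound in the rational model.

*Proof of Proposition 1.* Use this construction with $\alpha=\alpha_2$, but multiply $\Delta$ by $T^{k\epsilon}$ and $M$ by $T^{r\epsilon}$. For small $\epsilon>0$ we still have $M\Delta\to0$, and $M^k\Delta^{-r}$ is unchanged. Lemma 4 then gives regret $\Omega(T^{\xi(\alpha_2)-r(k+r)\epsilon})$ on $\mu_0$, or $\Omega(T^{\xi(\alpha_2)+k\epsilon})$ on some $\mu_i$.

On $\mu_0$ the human never errs, so there she is also $t^{\alpha_1}$-rational. Since $r+k/(k+r)$ is strictly increasing for $r>1$, we have $\xi(\alpha_1)<\xi(\alpha_2)$. As $k>0$, a small enough $\epsilon$ proves the claim. □

### A.3 An Opaque Learner

Now let $r\ge2$. Set

$$W=10\sqrt{\ln T},\qquad w_n=Wn^{-1/r},\qquad s(n)=\lfloor n^{2/r}/2\rfloor,$$

and let $n_0$ be the least $n$ with $3w_n<\Delta$.

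The learner treats each pair separately. Until she commits, she follows the *schedule* that picks the non-default arm exactly $s(n)$ times in the first $n$ showings. Let $y$ be the default's mean minus the other arm's mean. Let $\hat y_n$ be its empirical estimate after $n$ showings, taken to be 0 if $s(n)=0$. After showing $n$, she commits permanently

- to the non-default arm if $\hat y_n<-2w_n$;
- to the default if $\hat y_n>2w_n$ and, in addition, $n\ge n_0$ or $\hat y_n>w_n+2\Delta^{1-\chi}$.

At most $T$ pairs are shown. Index them by first appearance and apply Hoeffding's inequality. With probability at least $1-4T^{-10}\ge1-T^{-7}$, every running mean of $s$ samples is within $\sqrt{6\ln T/s}$ of its expectation. If $s(n)\ge1$, both arms have at least $n^{2/r}/4$ samples. If $s(n)=0$, then $w_n\ge1$. On this event, therefore, $|\hat y_n-y|\le w_n$ throughout.

**She is a learner.** Every commitment is to the better arm. Suppose she is uncommitted after $n$ showings, so that $y\ge-3w_n$. If $|y|\le3w_n$, her regret so far is at most $3Wn^\alpha$.

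If $y>3w_n$, then $\hat y_n>2w_n$. As she has not committed, $\Delta\le3w_n$ and $y\le2w_n+2\Delta^{1-\chi}$. Her regret is then

$$y\,s(n)\le2w_nn+(3w_n)^{1-\chi}n^{2/r}\le2Wn^\alpha+3Wn^{(1+\chi)/r}\le5Wn^\alpha,$$

where the last step uses $\chi\le r-2$. The showing after which she commits adds at most 1. So (1) holds with $\Gamma=6W$ for every mean vector.

**She is opaque.** The script is the schedule, except that on pairs containing $b$ it always picks $b$ after showing $n_0$.

She cannot commit while $|y|\le w_n$. This covers the first $E$ showings of a ring pair, and the first $n_1<n_0$ showings of $\{b,a_j\}$ under $\mu_j$.

On the remaining pairs, $y\in[\Delta,2\Delta^{1-\chi}]$. Then $-w_n\le\hat y_n\le w_n+2\Delta^{1-\chi}$, so she does not commit before $n_0$. At $n_0$ we have $\hat y_{n_0}\ge\Delta-w_{n_0}>2w_{n_0}$, so she commits to $b$.

This completes the lower bounds in Theorem 4.1. □

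## B Proofs of the Geometric Lemmas

We use the following normalization twice. Given a finite set of vectors, choose among them a basis of their span with the largest absolute determinant. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in this basis. The coordinates of a linear functional are its values on the basis. We pad with zeros to reach dimension $d$.

### B.1 Proof of Lemma 2

Normalize the set of differences of arms. Then $\|a-a'\|^2\le d$ and $\|\theta_f\|^2\le d$. Put $\Sigma_0=(\zeta^2/d)I$, so that $\theta_f^\top\Sigma_0\theta_f\le\zeta^2$.

Choose in turn the least integers $m\ge10$, $D\ge1$ and $P\ge2m$ with

$$18d\ln(1+md/\zeta^2)\le\frac m{10},\qquad m^2(3/4)^D\le\frac1{10},\qquad\frac{9mD(1+\ln P)}P\le\frac1{10}.$$

Then $P=\mathcal O(d\log^3(dT))$.

In a sequence of at most $m$ differences $v_i$, call $i$ *novel* if $v_i^\top(\Sigma_0+\sum_{j<i}v_jv_j^\top)^{-1}v_i\ge1/17$. A novel index multiplies the determinant of this matrix by at least $18/17$. By the trace bound, the determinant grows in total by a factor of at most $(1+md/\zeta^2)^d$. Hence **at most $m/10$ indices are novel**.

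Assume that (a) fails. For every edge $a\to a'$ and uniformly random $f\in G$,

$$\mathbb E\min\Big\{\frac{(f(a')-f(a))_+^2}{S^2},1\Big\}=\int_0^S\frac{2\tau}{S^2}\Pr\big(f(a')-f(a)>\tau\big)\,d\tau\le\frac{1+\ln P}P.\tag{2}$$

**Step 1: Sort the tournament.** Give each vertex $a$ the weight $\Pr(a_f=a)$. Every nonempty vertex set, of weight $w$ say, contains a *pivot* whose in-neighbors and out-neighbors within the set each weigh at most $3w/4$.

To see this, let the vertices with out-weight above $3w/4$ have total weight $x>0$. By averaging within this group, one of them has in-weight at least $x/2$, counting itself. So $x/2<w/4$, that is, $x<w/2$. The same holds for the vertices with in-weight above $3w/4$, so some vertex is in neither group.

Place a pivot's in-neighbors before it and its out-neighbors after it, and recurse to depth $D$. This orders the pivots and the leftover cells. Each cell has weight at most $(3/4)^D$.

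Each arm $a$ is placed using at most $D$ edges between it and pivots. Let $e_f(a)$ be the maximum of $(f(y)-f(x))_+$ over these edges $x\to y$, or 0 if there are none. If $a$ precedes $a'$, the pivot $z$ that separates them satisfies $a\to z\to a'$, where $z$ may equal $a$ or $a'$. Therefore

$$\mathrm{gap}_f(a)\le\mathrm{gap}_f(a')+e_f(a)+e_f(a').\tag{3}$$

This also holds when $a=a'$.

**Step 2: Draw a sample.** Draw $f_1,\dots,f_m$ independently and uniformly from $G$. Put $a_i=a_{f_i}$ and $\eta_i^2=\sum_{j\ne i}e_{f_i}(a_j)^2$. By independence, (2) and Markov's inequality,

$$\Pr(\eta_i>S/3)\le9mD(1+\ln P)/P\le1/10 .$$

With probability at least $9/10$, no two samples fall in the same leftover cell. On that event, relabel the samples in sorted order.

**Step 3: Most samples rate all earlier arms highly.** Fix $i\ge2$ with $\eta_i\le S/3$. Write $\gamma(j)=\mathrm{gap}_{f_i}(a_j)$ and $e(j)=e_{f_i}(a_j)$. For $j<i$, define

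$$\phi(j)=\max\Big\{0,\ \max_{l\le j}\big(\gamma(l)-e(l)\big)\Big\}.$$

This function is nonnegative and nondecreasing. By (3), $|\phi(j)-\gamma(j)|\le e(j)$.

Let $v_j=a_j-a_{j-1}$, so that $\theta_{f_i}\cdot v_j=\gamma(j-1)-\gamma(j)$. The increments of $\phi$ are nonnegative and sum to at most $\phi(i-1)$. By the triangle inequality,

$$\Big(\sum_{j=2}^{i-1}(\theta_{f_i}\cdot v_j)^2\Big)^{1/2}\le\phi(i-1)+2\eta_i\le\gamma(i-1)+3\eta_i .$$

Suppose that $y=\gamma(i-1)$ exceeds $S/3$. Then $y>\max\{\eta_i,\zeta\}$, so $\Sigma=\Sigma_0+\sum_{j=2}^{i-1}v_jv_j^\top$ satisfies $\theta_{f_i}^\top\Sigma\,\theta_{f_i}\le17y^2$. On the other hand $\theta_{f_i}\cdot v_i=y$, because $\gamma(i)=0$. By Cauchy–Schwarz, $i$ is novel for the sequence $(v_j)$.

Call $i\ge2$ *good* if $\eta_i\le S/3$ and $i$ is novel neither for $(v_j)$ nor for $(a_j-a_1)$. If two samples share a cell, no index is good. For good $i$ we have just shown that $\gamma(i-1)\le S/3$. Then (3) gives $\gamma(j)\le S$ for all $j<i$. The expected number of good indices is at least $m-4m/10-1\ge m/2$.

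**Step 4: Leave one out.** Given a sorted list of arms $b_1,\dots,b_{m-1}$, let $V_l=\Sigma_0+\sum_{j\le l}(b_j-b_1)(b_j-b_1)^\top$ and

$$G_l=\Big\{f\in G:\ \mathrm{gap}_f(b_j)\le S\text{ for all }j\le l,\quad(a_f-b_1)^\top V_l^{-1}(a_f-b_1)\le1\Big\}.$$

If $i$ is good, then $f_i$ lies in the set $G_{i-1}$ built from the other $m-1$ samples. By exchangeability, the sample drawn last lies in one of the sets built from the others with probability at least $1/2$. So some fixed list has $|\bigcup_lG_l|\ge|G|/2$.

The vertex $b_1$ is $S$-optimal for this whole union. Moreover, some $G_l$ has size at least $|G|/(2m)\ge|G|/P$. For $f\in G_l$ and $j\le l$ we have $|\theta_f\cdot(b_j-b_1)|\le S$, so $\theta_f^\top V_l\theta_f\le mS^2$. For $f,f'\in G_l$, Cauchy–Schwarz now gives

$$\mathrm{gap}_f(a_{f'})=\theta_f\cdot(a_f-b_1)-\theta_f\cdot(a_{f'}-b_1)\le2\sqrt m\,S\le PS .$$

This proves (b). □

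### B.2 Proof of Lemma 3

Put $x_f=a_f-b$ and $c_f=\theta_f\cdot x_f\in[0,\lambda]$. For $f,f'\in G$,

$$\theta_f\cdot x_{f'}=c_f-\mathrm{gap}_f(a_{f'})\in[-S,\lambda].$$

After normalizing $\{x_f:f\in G\}$, we therefore have $\|x_f\|\le\sqrt d$ and $\|\theta_f\|\le\sqrt d\,S$.

Let $G_0\subseteq G$ be a maximal set whose distinct members satisfy $\mathrm{gap}_f(a_{f'})+\mathrm{gap}_{f'}(a_f)>\lambda/4$. By maximality, its arms form the required cover. It remains to bound $|G_0|$.

Let $I=\lceil\log_2(dS/\lambda)\rceil$. Round $\|x_f\|$ up to a value $\rho\in\{\sqrt d\,2^{-i}:0\le i\le I\}$. Round $\|\theta_f\|$ up to a value $\rho'\in\{\sqrt d\,S2^{-j}:0\le j\le I\}$. This splits $G_0$ into $(I+1)^2$ classes. Within one class, associate with $f$ the parallelogram

$$Z_f=\big\{s\,x_f/\rho+t\,\theta_f/\rho'\ :\ 1\le s\le17/16,\ 1\le t\le2\big\},$$

which lies in the ball of radius 4. For distinct $f,f'$ and any admissible $s,t,s',t'$,

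$$\begin{aligned}(sx_f-s'x_{f'})\cdot(t\theta_f-t'\theta_{f'})&=(s-s')(tc_f-t'c_{f'})+s't\,\mathrm{gap}_f(a_{f'})+st'\,\mathrm{gap}_{f'}(a_f)\\&\ge-\lambda/8+\lambda/4=\lambda/8 .\end{aligned}$$

Since $\|U+V\|^2\ge4\,U\cdot V$, the parallelograms are at pairwise distance at least $\delta=\sqrt{\lambda/(2\rho\rho')}$.

If $\rho\rho'\le8\lambda$, then $\delta\ge1/4$ and the class has $\mathcal O(1)$ members.

Otherwise neither $\rho$ nor $\rho'$ is the smallest value of its grid, so $\|x_f\|>\rho/2$ and $\|\theta_f\|>\rho'/2$. Hence $\|x_f\|\|\theta_f\|>2c_f$, and the angle between the two vectors lies between $60^\circ$ and $90^\circ$. Each $Z_f$ thus has area at least $1/80$. Thicken it by a ball of radius $\delta/3$ in its $d-2$ normal directions. This gives disjoint sets of volume $\Omega(\delta^{d-2})$ inside the ball of radius 5. The class therefore has $\mathcal O((\rho\rho'/\lambda)^k)=\mathcal O((S/\lambda)^k)$ members.

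Summing over the classes proves the lemma. □

## C Proof of the Main Results

Work on the event that (1) holds and, if probes are used, that the conclusion of Lemma 1 holds. Its complement adds $\mathcal O(1)$ to the expected regret. We measure regret by $f^*$.

**Claim 1.** *Alternative (a) of Lemma 2 always holds in line 4, and every probe is legal.*

*Proof.* Lemma 2 applies because $S\ge\Delta/4\ge3\zeta$. Suppose (b) holds. Then some $a_f$ with $f\in G$ is $\lambda/4$-optimal for at least $q|F|$ members of $F$. In sharp mode, this is the first part of (b). In general mode, it follows by applying Lemma 3 to the flat subset, since $b$ is $\lambda$-optimal for all of $F$ and $PS/\lambda=PM/4\ge2$.

If $\lambda>\Delta$, this arm has level at most $\lambda/2$, which contradicts $f\in G$. If $\lambda=\Delta$, line 2 would have ended the iteration. So (a) holds.

After line 1, no $a_f$ with $f\in F$ belongs to $C$. Hence $a$ and $a'$ have never been shown, and the probe in line 5 is legal. That probe pulls $a$ at most $\lambda^{-2}/64$ times. In line 6 we have $\epsilon\le\min\{\lambda,1/16\}$, so that probe is legal too. □

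**Claim 2.** *The incumbent $b$ is always $\Delta$-optimal for $f^*$.*

*Proof.* This is trivial for $\Delta=1$. If it holds at the start of a phase, then $f^*\in F$. By Observation 1 and Lemma 1, lines 5 and 6 never delete $f^*$. So $f^*$ leaves $F$ in line 1, and $C$ then contains an arm that is $\Delta/4$-optimal for it.

In Step 2, the filter and each knockout round lower the best remaining value by at most the precision. The total loss is at most $\Delta/8$, so the winner is $\Delta/2$-optimal. □

**Charging regret.** The regret of a round is the gap of the better displayed arm plus the human's regret within the pair. Call the rounds of one comparison or probe a *batch*. Since $g$ is subadditive, we may account for the within-pair regret by assigning $2g(n)$ to each batch of length $n$. A batch of at most $n(\tau)$ rounds that contains a $y$-optimal arm is thus charged at most

$$(y+\tau)\,n(\tau)=\tilde{\mathcal O}\big((y+\tau)\tau^{-r}\big).\tag{4}$$

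All precisions used are below 1. This gives four estimates.

- A probe in line 5 contains $b$, so it is charged $\tilde{\mathcal O}(\lambda^{1-r})\le\tilde{\mathcal O}(\Delta^{1-r})$.
- Every pair in Step 2 contains a $2\Delta$-optimal arm, so Step 2 is charged $\tilde{\mathcal O}(|C|\Delta^{1-r})$. The bounds on $|C|$ below show that $\log|C|=\tilde{\mathcal O}(1)$.
- The rounds after the last phase are charged at most $T\Delta_0+2g(T)$.
- Whenever line 6 is reached, $\mathrm{gap}_{f^*}(a)\le(1+L)\lambda^{1-\chi}$. This is trivial if $\chi=1$ or $\lambda>1/16$. Otherwise the probe in line 5 has passed, and $3-r=1-\chi$.

**Measuring progress.** Let $\pi$ be the fraction of $F$ that an iteration removes. For an iteration ending in line 2, count the removal it causes in the next line 1. By comparison with the harmonic series, the values of $\pi$ in one phase sum to at most

$$B=1+\ln|\mathcal H|=\mathcal O(d\log T).$$

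An iteration that ends in line 2 or line 5 has $\pi\ge q$.

*Proof of the upper bound in Theorem 4.1.* By Lemma 2(a), at least $|G|/P$ hypotheses have $f(a')-f(a)>\tau\ge\tau_0$. By the orientation of the edge, at least as many have $f(a)-f(a')>\tau_0$. So line 6 gives $\pi\ge1/(JP)\ge q$, whichever arm wins.

A phase therefore has at most $B/q=\tilde{\mathcal O}(M^k)$ iterations, of which at most $BJP=\tilde{\mathcal O}(1)$ reach line 6. There are at most $J$ phases and $M$ never decreases, so $|C|=\tilde{\mathcal O}(M^k)$.

By (4) with $\tau_0=M\lambda/(4P)$, one execution of line 6 is charged

$$\tilde{\mathcal O}\big(\lambda^{1-\chi-r}M^{-r}+(M\lambda)^{1-r}\big),$$

which is largest at $\lambda=\Delta$. By the choice of $M$, the whole phase is charged

$$\tilde{\mathcal O}\big(M^k\Delta^{1-r}+M^{-r}\Delta^{1-\chi-r}\big)=\tilde{\mathcal O}(\Delta^{1-p}).$$

Summing over the phases and using $p\ge r$,

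$$\mathbb ER(T)\le\tilde{\mathcal O}\big(\Delta_0^{1-p}+T\Delta_0+T^{1-1/r}\big)=\tilde{\mathcal O}\big(T^{1-1/p}\big).\qquad\square$$

*Proof of Theorem 4.2.* Here $r=2$, $\chi=0$ and $S=\lambda/4$. Lemma 3 is not used, so all hidden constants are universal.

By the orientation of the edge, at least half of $G$ has $f(a)\ge f(a')$. A failure in line 6 therefore deletes at least half of $G$. A pass deletes at least a fraction $S^2/(P\tau^2)\in[1/P,1]$ of $G$. In both cases

$$\pi\ge\frac{\lambda^2}{32JP\tau^2}\ge\frac1{2JP}.$$

Since $\epsilon\ge\tau/(2L)$ and $\mathrm{gap}_{f^*}(a)\le(1+L)\lambda$, the bound (4) charges line 6 at most

$$\tilde{\mathcal O}(\lambda/\tau^2)\le\tilde{\mathcal O}(\pi P/\lambda)\le\tilde{\mathcal O}(\pi P/\Delta).$$

Every iteration has $\pi\ge1/(2JP)$, so the charge $\tilde{\mathcal O}(1/\Delta)$ of line 5 is also $\tilde{\mathcal O}(\pi P/\Delta)$. Step 1 is thus charged $\tilde{\mathcal O}(BP/\Delta)=\tilde{\mathcal O}(d^2/\Delta)$ per phase.

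Each phase has at most $2JPB$ iterations. Hence $|C|=\tilde{\mathcal O}(d^2)$, and Step 2 is also charged $\tilde{\mathcal O}(d^2/\Delta)$. With $\Delta_0=d/\sqrt T$,

$$\mathbb ER(T)\le\tilde{\mathcal O}\big(d^2/\Delta_0+T\Delta_0+\sqrt T\big)=\tilde{\mathcal O}\big(d\sqrt T\big).\qquad\square$$
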